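# The Memory Cost of Learning ω-Regular Objectives against an Opponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an unconditional exponential separation between model-free and model-based learning for ω-regular objectives in finite stochastic games. A learner knows the objective, does not know the transitions, and plays against an adaptive opponent. We count its *losses*, the disjoint closed segments of the play that violate the objective. If some memoryless strategy wins surely from all $n$ states, then storing the transition graph limits the losses to $n^2$.

We construct a family of such games, with a generalized Rabin objective and at most two actions per state, in which every learner that retains $M\ge n$ bits can be forced into $2^{\Omega(n^2/(M\log n))}$ losses, whatever its computing power. For ordinary Rabin objectives and an opponent with many actions, $n^{2-\varepsilon}$ bits still entail $2^{n^{\Omega(1)}}$ losses. Parity objectives are different: under the same promise, $\tilde O(n^{3/2})$ retained bits suffice for polynomially many losses, if computation is not charged. The lower bounds use the opponent and make no claim about Markov decision processes.

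## 1 Introduction

Stochastic games describe a controller that interacts with both chance and an uncontrolled environment. A server, for example, picks its responses, its clients pick their requests, and messages are lost at random. Requirements on such systems are usually ω-regular, and they are commonly brought into parity, Rabin or generalized Rabin form. When the transitions are unknown, the controller has to learn while it acts.

**Model-Free Learning.** A model-based learner records the transitions it observes and solves the resulting model. A model-free learner keeps much less, typically a few numbers per state-action pair. Strehl et al. [2] formalize the distinction by memory: a learner is model-free if it uses asymptotically less space than the transition table.

Brázdil et al. [1] show that model-free learning can give PAC guarantees for unbounded reachability in Markov decision processes (MDPs). They doubt that this extends to general ω-regular objectives, because those seem to require knowledge of the transition graph. This raises a basic question. Can the graph be indispensable, in the sense that *no* substantially shorter summary of experience permits efficient learning?

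We show that it can, once the environment makes choices of its own. This holds even though a winning strategy fits into $n$ bits, and even though the learner may organize its memory arbitrarily. With polylogarithmically many bits per state-action pair, it suffers $2^{n/\mathrm{polylog}\,n}$ losses, almost as many as there are memoryless strategies. We do not settle the question of [1] for MDPs.

**Proof Outline.** Our games hide $\Theta(n)$ linear equations in the supports of their distributions. In each round the learner commits to a vector, and the opponent exhibits the *first* equation that it violates. To see an equation again, the learner must therefore satisfy all earlier ones.

We examine the order in which equations reappear after any given moment. Each pair that reappears in the wrong order witnesses a prediction made from memory, so there can be only $O(M)$ such pairs. A combinatorial argument then shows that a sequence which is always this well ordered makes exponentially slow progress.

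### 1.1 Related Work

For rewards, model-free algorithms are known to be efficient in many settings. Examples are episodic MDPs [3], average-reward MDPs with a generative model [4], and finite-horizon games against arbitrary opponents [5]. For ω-regular objectives there are model-based PAC algorithms [6] and model-free reductions from stochastic parity games to reachability [7]. Recent work also establishes convergence of Q-learning for reachability without non-terminal end components [8].

Existing negative results are of a different kind. Sun et al. [9] separate model-based and model-free learning exponentially, but for function approximation and with a definition that restricts access to states. Hahn et al. [10] rule out direct translations of Rabin acceptance into scalar rewards. Yang et al. [11] rule out PAC learning of non-finitary LTL objectives by using arbitrarily small probabilities, which affects all learners. We are not aware of a published superpolynomial separation under the space-based definition of [2].

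**Memory Lower Bounds.** Raz [12] proves that learning parities from fresh random equations requires quadratic memory or exponentially many samples. A small game contains only a few equations, which the learner sees repeatedly, so that result does not apply. Our argument is closer to the orthogonal vector game of Marsden et al. [13] and to Blanchard's nested construction for convex feasibility [14]. We take from them the principle that producing many independent vectors orthogonal to unseen rows costs memory. Recursive splitting of time intervals is familiar from pebbling [15]. The new ingredient is the inversion count, which adds up memory costs across all levels of the recursion.

**Techniques for Games.** Our Rabin gadgets follow the idea of encoding assignments in acceptance conditions [16]. Our parity learner uses the succinct progress measures of Jurdziński and Lazić [17] and balanced queries as in [18]. The use of hypotheses that guess only a few coordinates, with queries chosen by convex minimization, is inspired by OpenAI's extremal-prices method as presented by Asadi et al. [19]. Those algorithms can inspect the game or its operator at will, whereas ours sees only what the opponent shows.

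### 1.2 Contributions and Structure

Section 2 defines the setting, including the promise that a memoryless strategy wins surely from every state. Under this promise, we prove the following.

- For generalized Rabin objectives and two actions per state, $M\ge n$ bits entail $2^{\Omega(n^2/(M\log n))}$ losses in the worst case (Section 3). Polynomially many losses thus require $\Omega(n^2/\log^2 n)$ bits, while $O(n^2)$ bits suffice.
- For Rabin objectives in deterministic games where the opponent has many actions, $n^{2-\varepsilon}$ bits entail $2^{n^{\Omega(1)}}$ losses (Section 4).
- For parity objectives, $\tilde O(n^{3/2})$ retained bits and unrestricted computation suffice for $\tilde O(n^{7/2})$ losses (Section 5).

Section 6 concludes.

## 2 Preliminaries

We write $\log$ for the binary logarithm and $\langle a,x\rangle$ for the inner product over $\mathbb F_2$.

### 2.1 Games and Objectives

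**Definition 2.1.** A *game* is a directed graph on a set $S$ of $n$ states, with an initial state $\hat s$ and no dead ends. Each state belongs to the *learner*, belongs to the *opponent*, or is *random*. The owner of a state chooses its successor. At a random state, the successor is drawn from a distribution whose support is the set of successors.

In MDP terminology, a random state has one action, and any other state has one action per successor.

An *objective* declares each subset of $S$ accepted or rejected. The learner wins an infinite play if the set of states visited infinitely often is accepted. We use three standard kinds.

- A *generalized Rabin* objective [20] is a list of pairs $(F,\mathcal I)$, where $F\subseteq S$ and $\mathcal I$ is a collection of subsets of $S$. A set is accepted if, for some pair, it avoids $F$ and meets every member of $\mathcal I$.
- A *Rabin* objective is the special case $|\mathcal I|=1$.
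- A *parity* objective assigns priorities $\mathrm{pr}:S\to\{0,\dots,n\}$. A set is accepted if its largest priority is even.

A *loop* is a path with at least one step that ends where it starts. It is *losing* if its set of states is rejected. A game is *solvable* if the learner has a deterministic memoryless strategy with which no losing loop is consistent. Equivalently, that strategy wins every play from every state.

### 2.2 Learning Algorithms

The learner knows the states, their owners, the objective, and the edges leaving its own states. It observes the sequence of visited states. The opponent knows the game and the play so far.

**Definition 2.2.** A deterministic *$M$-bit learner* has a memory in $\{0,1\}^M$. Its next memory content, and its move at its own states, are arbitrary functions of the current memory, the current state and the number of steps so far. A randomized learner is a distribution over deterministic ones.

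We count bits, since a single number of unbounded precision could encode the whole game. Computation, random bits and a clock are free.

**Definition 2.3.** The number of *losses* in a play is the largest number of segments of the play that are losing loops and pairwise share no step.

A play with finitely many losses is won, because its set of recurring states is the state set of infinitely many disjoint loops. Losses therefore measure how much goes wrong before the learner settles. Storing the model keeps them small.

**Lemma 2.4.** *For every objective, some $O(n^2)$-bit learner has at most $n^2$ losses in every play of every solvable game.*

*Proof.* The learner stores the previous state and the edges seen so far. It follows the first memoryless strategy that admits no losing loop along known edges, which exists by solvability. During a loop without a new edge the strategy is constant, so that loop is not losing. Each edge is new only once. ∎

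## 3 Lower Bound – Generalized Rabin Objectives

### 3.1 The Games

Let $d\ge16$ be a power of two. The game depends on $d$ *rows* $a_1,\dots,a_d\in\mathbb F_2^{d+1}$, with coordinates numbered $0,\dots,d$. A *solution* is a nonzero vector orthogonal to all rows, and one always exists. A *round* leads from $\hat s$ back to $\hat s$ through three parts.

**Writing.** The learner chooses bits $x_0,\dots,x_d$ in order. The state records the position, the bit just chosen, and whether a 1 has occurred. If none has occurred before the last position, the last bit must be 1. Thus $x\neq0$. Let $X_{i,c}$ be the set of states that record $x_i=c$.

**Sampling.** The play reaches a hub, where the opponent either moves to the third part or descends a complete binary tree to one of the leaves $r_1,\dots,r_d$. The leaf $r_j$ is random. It draws $i\in\{0,\dots,d\}$ uniformly and moves to the state $p_{i,c}$ with $c=a_{j,i}$. Each $p_{i,c}$ leads back to the hub.

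**Claiming.** The opponent chooses bits $\alpha_0,\xi_0,\dots,\alpha_d,\xi_d$ in order. The state records the position, the bits chosen at that position, and the running sum of the products $\alpha_i\xi_i$ modulo 2. Afterwards the play returns to $\hat s$. Let $A_{i,c}$ and $Y_{i,c}$ be the sets of states that record $\alpha_i=c$ and $\xi_i=c$. Let $Z$ be the set of final states of this part with $\langle\alpha,\xi\rangle=0$.

A set $V$ is accepted if at least one of the following holds.

1. $V$ meets $Z$.
2. $V$ avoids $\hat s$.
3. For some $i,c$, the set $V$ meets $Y_{i,c}$ and avoids $X_{i,c}$.
4. For some $i,c$, the set $V$ meets $A_{i,c}$ and avoids $p_{i,c}$.
5. For some $j$, the set $V$ meets both $\{r_j\}$ and $\{r_l:l\ne j\}$.

This is a generalized Rabin objective with $O(d)$ pairs, each with $|\mathcal I|\le 2$. The game has $\Theta(d)$ states, and only the edges leaving the $r_j$ depend on the rows.

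**Lemma 3.1.** *The game is solvable for every choice of rows.*

*Proof.* Let the learner always write a fixed solution $x^*$. Consider a consistent loop whose state set satisfies none of 2–5. It visits $\hat s$, so up to rotation it contains a complete round, with claims $\alpha,\xi$. Since 3 fails, $\xi=x^*$. Since 4 fails, all states $p_{i,\alpha_i}$ are visited. Since 5 fails, they are all entered from the same leaf $r_j$, so $\alpha=a_j$. Hence $\langle\alpha,\xi\rangle=0$, and 1 holds. ∎

We now fix the opponent. When the learner writes a non-solution $x$, let $j$ be the least index with $\langle a_j,x\rangle=1$. The opponent visits $r_j$ until every coordinate has been drawn in this round, and then claims $\alpha=a_j$ and $\xi=x$. We say that the round *reports* $j$.

Such a round satisfies none of 1–5, so it is a losing loop. Its expected length is $O(d\log^2d)$.

### 3.2 Proof of the Bound

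Fix an $M$-bit learner with $M\ge d$, and let $T\le2^d$. Choose the rows independently and uniformly at random.

Condition on the learner's randomness and on the sequence of coordinates drawn at random states. Both are independent of the rows. The length of a reporting round depends only on these coordinates, so the starting times of the rounds are now fixed. The vector written in round $e$ is determined by $e$ and the memory at the start of that round. The next memory content depends in addition only on the reported index and its row.

We stop after $T$ rounds or when a solution is written. The *report sequence* lists the indices reported until then.

**Definition 3.2.** In a sequence $j_1,j_2,\dots$, a pair $j'<j$ is an *inversion at position $e$* if there is $e'\ge e$ with $j_{e'}=j$ and $j'\notin\{j_e,\dots,j_{e'}\}$.

**Assumption 1.** The report sequence has at most $18M$ inversions at every position.

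**Lemma 3.3.** *Assumption 1 fails with probability at most $2^{-d}$.*

*Proof.* Fix a round $e\le T$ and a string $\mu\in\{0,1\}^M$. Consider the hypothetical run that starts in round $e$ with memory $\mu$. Since $\mu$ is fixed, the rows are uniform at the start of this run.

In each round, we *test* the written vector $x$ against $a_1,a_2,\dots$ until an inner product equals 1, and then expose that row completely. A test *passes* if the inner product is 0. A test of row $j$ is *fresh* if $j$ has not been reported in this run and $x$ lies outside the span of the vectors that have passed row $j$ in this run.

Given everything exposed so far, the unreported rows are independent. Each is uniform among the vectors orthogonal to those that passed it. Hence every fresh test is a fair coin, independent of the past.

At most $d$ fresh tests fail, since each failure reports a new row. If $m\ge3d$ fresh tests pass, then the first $m+d$ coins, padded with independent coins if necessary, contain at least $m$ passes. By Hoeffding's inequality, this has probability at most
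$$\exp\Big(-\frac{(m-d)^2}{2(m+d)}\Big)\le \exp(-m/6).$$

We claim that the number of inversions at the start of the run is at most the number of passed fresh tests. Fix $j'$. For each inversion $(j',j)$, take the vector written when $j$ is first reported. It passed row $j'$ while $j'$ was unreported. These vectors are linearly independent: if $j$ is the least index reported for a member of a nonempty subset of them, then the sum of that subset has inner product 1 with $a_j$. So row $j'$ passed at least as many fresh tests as there are inversions $(j',j)$, which proves the claim.

From round $e$ on, the actual run is one of these hypothetical runs. With $m=18M$, a union bound over $e$ and $\mu$ gives failure probability at most $2^{d+M}\exp(-3M)\le2^{-d}$. ∎

**Assumption 2.** If a solution is written within $T$ rounds, then at least $d/8$ distinct indices above $d/2$ occur in the report sequence.

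**Lemma 3.4.** *Assumption 2 fails with probability at most $\exp(-d/16)$.*

*Proof.* Consider the run from round 1. Written vectors are nonzero, so the first test of each row is fresh. The first tests of the rows above $d/2$ are thus independent fair coins, which we pad to $d/2$ coins if the run stops early. If a solution is written, all these tests take place, and each failed one reports its row. By Hoeffding's inequality, fewer than $d/8$ fail with probability at most $\exp(-d/16)$. ∎

It remains to show that the two assumptions force a long sequence. The idea is that each block of indices either doubles the length or contributes inversions. These inversions can be made to occur at a single position.

**Lemma 3.5.** *Let $m\ge d$. Suppose that a sequence over $\{1,\dots,d\}$ has at most $m$ inversions at every position and contains at least $d/8$ distinct indices above $d/2$. Then its length $L$ satisfies*
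$$\log L\ \ge\ \frac{d^2}{2048\,m\log d}.$$

*Proof.* Let $Q$ be the least power of two greater than $\log d$, and let $u$ be the least power of two that is at least $16m/d$. Set $\theta=Qu$ and $D=d/(4\theta)$. Since $Q\le2\log d$ and $u\le32m/d$, it suffices to show $\log L\ge D/8$. If $D<2$, this follows from $L\ge d/8\ge2$.

Otherwise, split the indices into $D$ consecutive blocks of size $4\theta$, numbered $1,\dots,D$. Let $\mathrm{inv}_i(e)$ count the inversions at $e$ whose smaller index lies in a block numbered below $i$.

**Claim.** Let $0\le i\le D$, and let $I$ be a nonempty interval of positions. If $i\ge1$, suppose that at least $\theta$ distinct indices of block $i$ occur in $I$. Then some $e\in I$ satisfies
$$\frac{\mathrm{inv}_i(e)}{2\theta u}+\log|I|\ \ge\ \frac i2.$$

We use induction on $i$. The case $i=0$ is trivial, so let $i\ge1$.

For $r=1,\dots,Q$, let $I_r$ be the shortest prefix of $I$ that contains $ru$ distinct indices of block $i$. Let $i_r$ be the highest block below $i$ with at least $2\theta$ distinct indices in $I_r$, or $0$ if there is none. Put $g_r=i-i_r$. Then
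$$d\ge g_1\ge\dots\ge g_Q\ge1.$$
Since $2^{Q-1}\ge d$, some $r<Q$ has $g_r\le2g_{r+1}$. Fix such an $r$.

There are $g_{r+1}-1$ blocks strictly between $i_{r+1}$ and $i$. Each has at least $2\theta$ indices that do not occur in $I_{r+1}$. On the other hand, at least $u$ distinct indices of block $i$ occur in $I_{r+1}\setminus I_r$. Every pair of one index of each kind is an inversion at every $e\in I_r$. As $i_r\le i_{r+1}$, none of these pairs is counted by $\mathrm{inv}_{i_r}$. Therefore
$$\mathrm{inv}_i(e)\ \ge\ \mathrm{inv}_{i_r}(e)+2\theta u\,(g_{r+1}-1)\qquad\text{for all }e\in I_r.\tag{1}$$

If $i_r\ge1$, cut $I_r$ just after the $\theta$-th distinct index of block $i_r$ appears. Both parts contain at least $\theta$ distinct indices of that block, and we let $J$ be the shorter one. If $i_r=0$, let $J$ be a single position of $I_r$. In both cases $|J|\le|I|/2$, using $|I|\ge\theta\ge2$ in the second.

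Apply the induction hypothesis to $i_r$ and $J$. By (1), the resulting position $e$ satisfies
$$\frac{\mathrm{inv}_i(e)}{2\theta u}+\log|I|\ \ge\ \frac{i_r}2+(g_{r+1}-1)+1\ \ge\ \frac{i_r+g_r}2=\frac i2.$$
This proves the claim.

By hypothesis, some block $i>D/2$ has at least $\theta$ distinct indices in the whole sequence. The claim gives
$$\log L\ \ge\ \frac D4-\frac m{2\theta u}\ \ge\ \frac D4-\frac d{32\theta}=\frac D8.\qquad∎$$

**Theorem 3.6.** *There is $c>0$ such that, for all sufficiently large $n$, there is a family of solvable $n$-state games with the following properties.*

- *The games share a generalized Rabin objective with $O(n)$ pairs and differ only at random states.*
- *Each state has at most two actions, and all positive transition probabilities are at least $1/n$.*
- *For every randomized $M$-bit learner with $M\ge n$, there are a game in the family and an opponent such that, with probability $1-2^{-\Omega(n)}$, each of the first $\lfloor2^{cn^2/(M\log n)}\rfloor$ rounds is a losing loop.*

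*Proof.* Take the largest $d$ for which the games have at most $n$ states, and pad with unreachable states leading to $\hat s$. Then $d=\Theta(n)$ and $d\le M$. Set
$$T=\big\lfloor2^{d^2/(2^{16}M\log d)}\big\rfloor\le2^d.$$
Suppose that both assumptions hold and a solution is written within $T$ rounds. Lemma 3.5 with $m=18M$ then makes the report sequence longer than $T$, because $2048\cdot18<2^{16}$. This is impossible.

By Lemmas 3.3 and 3.4, all $T$ rounds are thus losing with probability at least $1-2^{-d}-\exp(-d/16)$. By averaging, some fixed choice of rows achieves this probability. ∎

**Remark 3.7.** The proof limits the memory only between rounds. Moreover, each of the first $T$ vectors, if repeated forever, is a strategy that wins with probability 0 against our opponent, although the game has value 1. At $M=\Theta(n)$, the exponent is optimal for this construction up to the factor $\log n$, since the learner can try all vectors in turn.

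**Remark 3.8.** With a successor oracle as in [1], the learner could re-read any row at will. Wiedemann's algorithm [21] would then find a solution with polynomially many samples and nearly linear memory. The hardness comes from the opponent's control over what can be seen again.

## 4 Lower Bound – Rabin Objectives

Condition 5 above is not a Rabin pair. We now show that ordinary Rabin objectives also require nearly quadratic memory. The hidden information is placed in the opponent's edges, so the opponent now has many actions.

### 4.1 The Games

We use the expanders of Guruswami, Umans and Vadhan [22, Theorem 3.3]. Let $E$ be an irreducible polynomial of degree $r$ over $\mathbb F_q$, and let $h,m$ be positive integers. For a polynomial $x$ of degree less than $r$ and a *seed* $y\in\mathbb F_q$, define
$$\Gamma(x,y)=\big(y,\ x(y),\ (x^{h}\bmod E)(y),\ \dots,\ (x^{h^{m-1}}\bmod E)(y)\big).$$
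Their theorem states that every set $X$ of at most $h^m$ such polynomials satisfies
$$|\Gamma(X\times\mathbb F_q)|\ \ge\ \big(q-(r-1)(h-1)m\big)\,|X|.$$

Fix $\varepsilon\in(0,1)$, and choose an even $m$ with
$$m(m-1)>(2-\varepsilon)(m^2/2+m+2).\tag{2}$$
For a large power of two $b$, put
$$q=b^m,\quad h=b^{m-1},\quad r=\lfloor b/(2m)\rfloor,\quad K=h^m,\quad d=r\log q.$$
Then $b\le d\le b\log b$. We identify the polynomials with $\mathbb F_2^d$ as an $\mathbb F_2$-vector space.

Elements of $\mathbb F_q^{m+1}$ are called *cells*, and the $q$ values $\Gamma(x,y)$ are the *cells of $x$*. By the theorem,
$$\text{any }k\le K\text{ distinct vectors together have at least }kq/2\text{ cells.}\tag{3}$$
Write $\Gamma(x,y)=(y,L_yx,R_yx)$ with $L_yx,R_yx\in\mathbb F_q^{m/2}$. The maps $L_y$ and $R_y$ are $\mathbb F_2$-linear, because $q$ and $h$ are powers of two.

For a set $H$ of cells, we define a deterministic game with the following rounds.

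1. The learner writes $x\in\mathbb F_2^d$ bit by bit. Let $X_{i,c}$ consist of the state that records $x_i=c$.
2. The opponent picks a seed $y$ and claims a vector $\xi$ bit by bit. The state records $y$, the position, the current bit and the partial sum of $L_y\xi$. This part ends in a state $\mathrm{out}(y,v)$ with $v=L_y\xi$.
3. The opponent moves either to a special state $g$, or to a state $\mathrm{in}(y,v')$ with $(y,v,v')\in H$.
4. From $\mathrm{in}(y,v')$ it claims a vector $\xi'$ in the same manner, with the state recording the partial sum of $v'+R_y\xi'$. The play moves to $\hat s$ if the final sum is zero, and to $g$ otherwise.

The state $g$ leads to $\hat s$. Let $Y_{i,c}$ contain all states that record the claim $c$ for bit $i$. The Rabin pairs are $(\emptyset,\{\{g\}\})$ and all $(X_{i,c},\{Y_{i,c}\})$.

The number of states is $n=O(dq^{1+m/2})$, which is at most $b^{m^2/2+m+2}$ for large $b$.

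**Lemma 4.1.** *If some $x^*$ has no cell in $H$, the game is solvable. If the learner writes $x$ with $\Gamma(x,y)\in H$, the opponent can complete a losing round that is determined by $(x,y)$. All these rounds have the same length.*

*Proof.* Every loop contains a complete round, up to rotation. If the learner always writes $x^*$, then a losing loop avoids $g$ and has all claims equal to $x^*$. It therefore uses a cell of $x^*$ that lies in $H$. For the second statement, the opponent picks $y$, claims $x$ twice, and uses the edge for $\Gamma(x,y)$. ∎

### 4.2 Proof of the Bound

Fix an $M$-bit learner with $M\le n^{2-\varepsilon}$, and condition on its randomness. Put $k=K/16$, $D=\lfloor d/32\rfloor$ and $T=2^D$. By (2), for large $b$ we have
$$k\ge2(M+5d),\qquad K<2^{d/2}-1,\qquad q\le2^d.$$

Choose sets $H_1,\dots,H_D$, putting each cell into each set independently with probability $8/q$. A vector *passes $\ell$ levels* if none of its cells lies in $H_1\cup\dots\cup H_\ell$. It is a *survivor* if it passes $D$ levels.

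For a seed $y_0$, we define the *$y_0$-run* of $T$ rounds. When $x$ is written, we inspect the levels in order. Within a level $\ell$, we inspect the cells of $x$ in the order of their seeds, and stop at the first *hit*, a cell in $H_\ell$. The learner is shown the losing round for this cell. If there is no hit, it is shown the losing round for $\Gamma(x,y_0)$, as if that edge existed.

**Assumption 3.** The following holds in every $y_0$-run and for all $1\le\ell\le D$. If an interval of rounds contains $k$ distinct vectors that pass $\ell$ levels, then it contains $2k$ distinct vectors that pass $\ell-1$ levels.

**Lemma 4.2.** *Assumption 3 fails with probability at most $2^{-2d}$.*

*Proof.* Fix $y_0$, $\ell$, a starting round and a memory content, and consider the resulting hypothetical run. In this run, the first inspections of cells at level $\ell$ are independent trials with hit probability $8/q$. Pad them if necessary. By Chernoff's bound, the first $kq/2$ trials contain fewer than $2k$ hits with probability at most $\exp(-k/2)$. A union bound over the four fixed parameters gives $2^{M+3d}\exp(-k/2)\le2^{-2d}$.

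Suppose that none of these events occurs, and consider an interval with $k$ distinct vectors that pass $\ell$ levels. By (3), at least $kq/2$ distinct cells are inspected at level $\ell$ during the interval, so at least $2k$ distinct cells are hit there. The first hit of a vector is determined by the vector. Hence these hits come from $2k$ distinct vectors, each of which passes $\ell-1$ levels. ∎

**Theorem 4.3.** *For every $\varepsilon\in(0,1)$, there are $c>0$ and infinitely many $n$ for which the following holds. There is a family of solvable deterministic $n$-state games with a common Rabin objective, differing only in the opponent's edges. For every randomized learner with at most $n^{2-\varepsilon}$ bits, some game in the family and some opponent cause at least $2^{n^c}$ losses with probability at least $3/4$.*

*Proof.* Under Assumption 3, an interval with $k$ distinct vectors that pass $\ell$ levels splits into two intervals, each with $k$ distinct vectors that pass $\ell-1$ levels. By induction, it has at least $2^\ell k$ rounds. Thus every $y_0$-run contains fewer than $k$ distinct survivors.

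A fixed vector is a survivor with probability $(1-8/q)^{qD}\ge2^{-16D}\ge2^{-d/2}$. As there are $2^d$ vectors, the probability of having at least $K$ survivors is at least
$$2^{-d/2}-K2^{-d}\ge2^{-d}.$$
Condition on this event. By Lemma 4.2, Assumption 3 still holds with probability at least $1-2^{-d}$.

By (3), there are a seed $y_0$ and $K/2$ survivors whose cells for $y_0$ are distinct. Select them as a function of the sets $H_\ell$, and choose $x^*$ uniformly among these survivors. Let $H$ consist of $\bigcup_\ell H_\ell$ together with all cells of seed $y_0$ other than $\Gamma(x^*,y_0)$. This game is solvable by Lemma 4.1.

The opponent can follow the $y_0$-run until the learner writes a survivor with cell $\Gamma(x^*,y_0)$. The $y_0$-run does not depend on $x^*$. Under Assumption 3, this therefore happens within $T$ rounds with probability at most $k/(K/2)=1/8$.

Hence all $T$ rounds are losing with probability at least $7/8-2^{-d}\ge3/4$. Averaging fixes the game and the opponent. Finally, $D\ge\lfloor b/32\rfloor\ge n^c$ for a suitable $c$ depending on $m$. ∎

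## 5 Upper Bound – Parity Objectives

We now show that neither lower bound extends to parity objectives. The result concerns retained memory in the sense of Definition 2.2. A single update of our learner may need exponential time and scratch space.

### 5.1 Potentials

Give each state the weight $c(s)=(-8n)^{\mathrm{pr}(s)}$. An edge $s\to s'$ *respects* a vector $x\in\mathbb R^S$ if $x(s)\le x(s')+c(s)$. The following form of succinct progress measures is proved in Appendix A.

**Lemma 5.1.** *There is a set $U\subseteq\mathbb Z$, depending only on $n$, with $\log|U|=O(\log^2n)$ and the following properties.*

1. *A loop whose edges all respect one vector $x\in\mathbb R^S$ is not losing.*
2. *Every solvable parity game has a vector $w\in U^S$ that is respected by some edge from each learner state and by every edge from every other state.*

Fix a solvable game and such a $w$, which the learner does not know. For $p\in\mathbb R^S$, the *deficit* of a state $s$ is $w(s)-p(s)$. Its *rank* is the number of states with strictly larger deficit. Set
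$$k=\lceil\sqrt n\,\rceil,\qquad \ell=\lceil4\sqrt n\ln n\rceil.$$

### 5.2 The Algorithm

The subroutine $\mathrm{Probe}(p)$ looks for a state of rank at least $k$. For each state $s$ not owned by the learner, it stores a set $N(s)$ of at most $k$ observed successors.

A vector $x$ *supports* a learner state if some edge from that state respects $x$. It supports any other state $s$ if all edges from $s$ into $N(s)$ respect $x$ and, in case $|N(s)|=k$, also
$$x(s)\le c(s)+\max_{s'\in N(s)}p(s').\tag{4}$$
A state $i$ is *tenable* if some $x\ge p$ supports $i$ and every state $s$ with $x(s)>p(s)$.

> **Algorithm 1: Probe($p$).**
> 1. Empty all sets $N(s)$.
> 2. While some $x\ge p$ supports all states:
>    - Choose such an $x$. Play along edges that respect $x$ until a *violation* occurs, that is, a step $s\to s'$ that does not respect $x$.
>    - If $|N(s)|=k$, remove an element with largest $p$-value. Add $s'$ to $N(s)$.
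> 3. Return a state that is not tenable.

The main routine chooses the vectors $p$. A *hypothesis* is a tuple $((s_0,z_0),\dots,(s_\ell,z_\ell))\in(S\times U)^{\ell+1}$. A state $j$ *leads* it at $p$ if some entry $(j,z)$ attains $\max_t(z_t-p(s_t))$.

> **Algorithm 2: The parity learner.**
> 1. For each state $i$, let $\mathcal H_i$ be the set of hypotheses with $s_0=i$.
> 2. Repeat:
>    - Choose $p$ minimizing $\displaystyle\Phi(p)=\sum_{i\in S}\Big(p(i)+\frac1{|\mathcal H_i|}\sum_{h\in\mathcal H_i}\max_{(s,z)\in h}\big(z-p(s)\big)\Big)$.
>    - Let $j$ be the result of $\mathrm{Probe}(p)$.
>    - Delete all hypotheses that $j$ leads at $p$.

All choices follow fixed rules. The learner retains only the previous state, the sets $N(s)$, and the list of states returned so far. The hypotheses and the vectors $p$ and $x$ are functions of these data.

### 5.3 Proof of Correctness

**Lemma 5.2.** *Each call of Probe sees at most $n^2$ violations. If it reaches Step 3, then a state that is not tenable exists, and every such state has rank at least $k$.*

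*Proof.* In a violation $s\to s'$, the state $s$ is not the learner's and $s'\notin N(s)$. If $N(s)$ is full, (4) gives
$$p(s')\le x(s')<x(s)-c(s)\le\max_{s''\in N(s)}p(s'').$$
So the maximum on the right never increases once the set is full, and a removed element never returns. Each edge thus causes at most one violation.

If $x$ supports $s$, then so does every $x'\ge x$ with $x'(s)=x(s)$. Suppose that every state $i$ is tenable, with witness $x^i$, and let $x$ be the pointwise maximum of the witnesses. If $x(s)>p(s)$, a witness attaining $x(s)$ supports $s$. Otherwise $x^s(s)=x(s)$, and $x^s$ supports $s$. Hence $x$ supports all states, and Step 3 is not reached.

Finally, let $i$ have rank less than $k$ and deficit $\delta$. We show that $x=\max(p,w-\delta)$ witnesses that $i$ is tenable. Let $s=i$ or $x(s)>p(s)$. Then $x(s)=w(s)-\delta$, so every edge from $s$ that respects $w$ also respects $x$. If $N(s)$ is full, some $s'\in N(s)$ has deficit at most $\delta$. Then
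$$x(s)\le w(s')-\delta+c(s)\le p(s')+c(s),$$
which gives (4). ∎

**Lemma 5.3.** *For large $n$, Algorithm 2 is well defined, and Probe returns fewer than $R=\lfloor n(\ell+1)\ln(n|U|)\rfloor+1$ times.*

*Proof.* Call a hypothesis *true* if $z_t=w(s_t)$ for all $t$. Suppose that Probe returns $j$. By Lemma 5.2, at least $k$ states have a larger deficit than $j$. A true hypothesis is deleted only if $s_1,\dots,s_\ell$ avoid all these states. This affects at most a fraction $(1-k/n)^\ell\le n^{-4}$ of the true hypotheses initially in $\mathcal H_i$. As $R<n^4$ for large $n$, every $\mathcal H_i$ stays nonempty through the first $R$ returns.

While these sets are nonempty, $\Phi$ is convex and piecewise linear. It is bounded below by $n\min U$, because each hypothesis in $\mathcal H_i$ has an entry for $i$. So it attains its minimum, say at $p$.

Let $f_i$ be the fraction of $\mathcal H_i$ led by the returned state $j$. Decreasing $p(j)$ by a small $\eta>0$ changes $\Phi$ by $\eta\,(\sum_if_i-1)$. Minimality gives $\sum_if_i\ge1$. Each return therefore multiplies $\prod_i|\mathcal H_i|$ by $\prod_i(1-f_i)\le\exp(-1)$.

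Initially this product is less than $\exp(R)$. After $R$ returns some $\mathcal H_i$ would be empty, a contradiction. ∎

**Theorem 5.4.** *There is a deterministic learner that retains $O(n^{3/2}\log^4n)$ bits and has $O(n^{7/2}\log^3n)$ losses in every play of every solvable $n$-state parity game.*

*Proof.* Lemma 2.4 covers bounded $n$. Otherwise, we have $R=O(n^{3/2}\log^3n)$, and the retained data take $O((R+nk)\log n)$ bits.

The vector $x$ changes only after a violation. By Lemma 5.1, every losing loop therefore contains a violation. By Lemmas 5.2 and 5.3, there are at most $Rn^2$ violations. ∎

## 6 Conclusion and Future Work

Against an adaptive opponent, efficient learning of ω-regular objectives can require almost as much memory as the transition graph itself. Among solvable games, the acceptance condition decides the matter: Rabin objectives require $n^{2-o(1)}$ bits for polynomially many losses, while parity objectives need only $\tilde O(n^{3/2})$.

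Several questions remain open. We do not know whether nearly linear memory suffices for polynomially many losses in parity games, or whether Theorem 5.4 can be achieved with efficient updates. We also do not know whether Theorem 4.3 holds with boundedly many actions per state when random states are allowed, or what remains of the lower bounds against an opponent who ignores the learner's moves.

## References

1. T. Brázdil, K. Chatterjee, M. Chmelík, V. Forejt, J. Křetínský, M. Kwiatkowska, T. Meggendorfer, D. Parker, M. Ujma. Learning algorithms for verification of Markov decision processes. *TheoretiCS*, 2025.
2. A. Strehl, L. Li, E. Wiewiora, J. Langford, M. Littman. PAC model-free reinforcement learning. ICML 2006.
3. C. Jin, Z. Allen-Zhu, S. Bubeck, M. Jordan. Is Q-learning provably efficient? NeurIPS 2018.
4. M. Zurek, Y. Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786.
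5. Y. Tian, Y. Wang, T. Yu, S. Sra. Online learning in unknown Markov games. ICML 2021.
6. M. Perez, F. Somenzi, A. Trivedi. A PAC learning algorithm for LTL and omega-regular objectives in MDPs. AAAI 2024.
7. E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, D. Wojtczak. Model-free reinforcement learning for stochastic parity games. CONCUR 2020.
8. L.-C. Chang, S. Bansal. Q-learning for reachability in MEC-free MDPs. arXiv:2610.01781.
9. W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. COLT 2019.
10. E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, D. Wojtczak. An impossibility result in automata-theoretic reinforcement learning. ATVA 2022.
11. C. Yang, M. Littman, M. Carbin. On the (in)tractability of reinforcement learning for LTL objectives. IJCAI 2022.
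12. R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS 2016.
13. A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT 2022.
14. M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. FOCS 2024.
15. T. Lengauer, R. Tarjan. Asymptotically tight bounds on time-space trade-offs in a pebble game. *J. ACM*, 1982.
16. E. A. Emerson, C. Jutla. The complexity of tree automata and logics of programs. FOCS 1988.
17. M. Jurdziński, R. Lazić. Succinct progress measures for solving parity games. LICS 2017.
18. X. Chen, Y. Li, M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. STOC 2024.
19. A. Asadi, K. Chatterjee, R. Ibsen-Jensen, P. Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612.
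20. K. Chatterjee, A. Gaiser, J. Křetínský. Automata with generalized Rabin pairs for probabilistic model checking and LTL synthesis. CAV 2013.
21. D. Wiedemann. Solving sparse linear equations over finite fields. *IEEE Trans. Inf. Theory*, 1986.
22. V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 2009.

## Appendix A: Auxiliary Statements

*Proof of Lemma 5.1.* Put $\beta=8n$. Let $U$ consist of the numbers $-2\sum_\pi\nu_\pi\beta^\pi$, where $\pi$ ranges over the odd numbers up to $n$, the digits $\nu_\pi$ are integers in $[-n,n]$, and at most $\log n$ digits are nonzero. Then $\log|U|=O(\log^2n)$.

**Part 1.** The edges of a losing loop contain a simple cycle through a state of the loop's largest priority $\pi$, which is odd. This cycle has total weight at most $-\beta^\pi+(n-1)\beta^{\pi-1}<0$. If its edges respected $x$, summing their inequalities would give a nonnegative weight.

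**Part 2.** Fix a strategy witnessing solvability, and keep only the edges consistent with it. For odd $\pi$, let $\mu_\pi(s)$ be the largest number of visits to priority $\pi$ on a path from $s$ that has no larger priority. Set $\mu_\pi(s)=0$ if $\mathrm{pr}(s)>\pi$. These numbers are at most $n$, since there is no losing loop.

For each edge $s\to s'$ and each odd $\pi\ge\mathrm{pr}(s)$, we have $\mu_\pi(s)\ge\mu_\pi(s')$. The inequality is strict if $\pi=\mathrm{pr}(s)$.

Arrange the tuples $(\mu_\pi(s))_\pi$ in a prefix tree, with larger priorities first. At each node, relabel the children in their order by consecutive integers, giving label 0 to a child with the most states below it. This yields digits $\nu_\pi(s)\in[-n,n]$. Each nonzero digit at least halves the number of states below, so each state has at most $\log n$ nonzero digits. For any two tuples, the relabelling preserves both the first position where they differ and their order at that position.

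Set $w(s)=-2\sum_\pi\nu_\pi(s)\beta^\pi\in U$, and consider a kept edge $s\to s'$. For any $P$, the positions below $P$ contribute at most $4n\sum_{\pi<P}\beta^\pi\le\beta^P$ to $w(s)-w(s')$.

If the two tuples agree at all positions $\pi\ge\mathrm{pr}(s)$, then $\mathrm{pr}(s)$ is even and
$$w(s)-w(s')\le\beta^{\mathrm{pr}(s)}=c(s).$$
Otherwise, the largest position $P$ where they differ satisfies $P\ge\mathrm{pr}(s)$ and $\nu_P(s)>\nu_P(s')$. Then
$$w(s)-w(s')\le-2\beta^P+\beta^P\le c(s).$$
In both cases the edge respects $w$. ∎
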